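# Ecological Regression for Three or More Groups with Half of the Ignorability Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecological inference seeks group-specific rates from the margins of many tables. Its main obstacle is that a group's rate may depend on the composition of the precinct. With $R$ groups, ignorability rules this out through $R(R-1)$ exclusion restrictions. We show that for $R\ge3$ a suitably chosen half of these restrictions suffices for nonparametric point identification, and that fewer restrictions of this kind never do.

In our model, shares and covariates have a density on an open set. Each group's expected rate is constant along at least one direction and is an arbitrary function of the remaining linear indices. For known directions in general position, the rates are identified if and only if every set of $j$ groups excludes at least $j(j-1)/2$ directions in total. The rates are then recovered by applying differential operators to the aggregate regression. When the condition fails, we determine whether the ambiguity is finite or infinite dimensional.

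In the generic identified case the directions need not be known, provided that their numbers are known and every group has a nondegenerate link in at least one index. Given smoothness bounds on the links, we construct finite-sample confidence intervals for the district level parameter. In these identified cases, and for a smooth design density, their length is of order $p^{-1/2}$ for $p$ precincts.

MSC2020 Classification Codes: 62P25, 62G15, 16S32

## 1 Introduction

Election returns give a candidate's vote share in each precinct, and the census gives each precinct's racial composition. Ecological inference (EI) asks how each group voted. The margins alone yield only the bounds of Duncan and Davis (1953; hereafter DD). Goodman's (1953) regression yields a point estimate if there are no *contextual effects*, that is, if no group's expected rate varies with composition. King (1997) combined the two ideas in a parametric model.

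Jiang, King, Schmaltz and Tanner (2018; hereafter JKST) allow linear contextual effects in $2\times2$ tables. One slope, $w_1$, is then unidentified, and they bound it. They name $R\times C$ tables and further covariates as open directions. They also recall the objection of Achen and Shively (1995) and Wakefield (2004) to nonlinear models: the identification obtained rests on the chosen functional form.

Later work takes two routes. McCartan and Kuriwaki (2025) prove nonparametric point identification when there are no contextual effects given covariates; see also Kuriwaki and McCartan (2026). Elzayn et al. (2025) allow contextual effects and obtain sharp bounds from sign restrictions. We ask how much contextual dependence is compatible with point identification when no functional form is chosen.

Let group $r$ respond in an arbitrary way to the precinct, except along $c_r$ excluded directions. Our contributions are as follows.

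1. For directions in general position and all $c_r\ge1$, we give a necessary and sufficient condition for identification (Theorem 1). It is Landau's (1953) system of inequalities for the scores of a tournament. Arbitrary contextual effects are then identified exactly when linear ones are, so the ambiguity studied by JKST decides the whole nonparametric problem. Homogeneous precincts are not needed.
2. When the restrictions say which other groups' shares do not matter, we give an explicit necessary and sufficient condition for identification on every open set of precincts, with no genericity (Theorem 2). For $R\ge3$ it allows half of the ignorability restrictions to be dropped.
3. If the excluded subspaces are not nested and the links are nondegenerate, the subspaces in these identified models can themselves be recovered from their dimensions (Theorem 3). Under smoothness conditions we give finite-sample confidence intervals, with root-$p$ length for known or generic unknown subspaces (Theorem 4).

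The closest antecedent in EI is Zax (2004), who observed for linear regression specifications that having more than two groups can give identification. Lee, Mammen and Park (2012) and Centorrino, Ullah and Xue (2019) study coefficients that are additive functions of the regressors. Ma and Song (2015) study regressions in which each coefficient has its own index. The count $R(R-1)/2$ is familiar from structural vector autoregressions (Rubio-Ramírez, Waggoner and Zha 2010), where the ambiguity is finite dimensional from the start. Our main task is to show that such a count controls unknown functions.

Section 2 defines the model and Section 3 gives the identification theory. Section 4 treats unknown directions and Section 5 confidence intervals. Sections 6–8 contain examples, limitations and discussion. The longer proofs are in the Appendices.

## 2 A contextual model with excluded directions

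Precinct $i=1,\dots,p$ has size $N_i$, shares $X_i=(X_{i1},\dots,X_{iR})$ with $R\ge 2$, and covariates $Z_i\in\mathbb R^d$, where $d=0$ is allowed. The unobserved rates $\beta_{ir}\in[0,1]$ and the observed outcome $T_i$ satisfy the accounting identity
$$T_i=\sum_{r=1}^R X_{ir}\beta_{ir}.$$
For an $R\times C$ table, our results apply to each column.

The vector $V_i=(X_i,Z_i)$ lies in the affine space $\mathbb A=\{(x,z):\sum_r x_r=1\}$, of dimension $n=R-1+d$. Let $H$ be its space of directions. For $q\in H$, write $x_r(q)$ for its $r$th share coordinate and $\partial_q$ for the derivative along $q$. The direction $e_s-e_r$ transfers population from group $r$ to group $s$.

**Assumption 1.** The vectors $(V_i,N_i,\beta_i)$ are iid, and $N_i\ge1$ is bounded. The density $\pi$ of $V_i$ is positive on a bounded connected open set $U\subset\mathbb A$ and zero elsewhere. For each $r$,
$$E(\beta_{ir}\mid V_i,N_i)=m_r(V_i),$$
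where $m_r$ is a locally bounded Borel function on $\mathbb A$ that is invariant under translation by a subspace $Q_r\subset H$ of dimension $c_r$.

Equivalently, $m_r$ is an unknown *link* $\phi_r$ applied to $k_r=n-c_r$ linear indices. Ignorability given $Z$ is the case in which every $Q_r$ consists of all transfers between groups, so that $\sum_r c_r=R(R-1)$.

The district level parameter and its large-$p$ limit are
$$B_r=\frac{\sum_i N_iX_{ir}\beta_{ir}}{\sum_i N_iX_{ir}},\qquad B_r^\infty=\frac{E\{NX_rm_r(V)\}}{E(NX_r)}.$$
The law of the data determines the regression $\mu=\sum_r x_rm_r$ almost everywhere on $U$.

**Definition 1.** A *hidden effect* is a tuple $g=(g_1,\dots,g_R)$ of locally bounded Borel functions such that $g_r$ is $Q_r$-invariant and $\sum_r x_rg_r=0$ a.e. on $U$. Tuples that agree a.e. on $U$ are regarded as equal.

If zero is the only hidden effect, then $\mu$ determines $m$ on $U$, and hence every $B_r^\infty$. Conversely, let $g\neq0$ be hidden, and let the rates be bounded away from 0 and 1. For small $t$, the rates $\beta_i+tg(V_i)$ satisfy Assumption 1 and produce exactly the same data. Thus, for known $Q_r$, the model is identified if and only if there is no nonzero hidden effect.

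For a set $J$ of groups, put $c(J)=\sum_{r\in J}c_r$ and $Q_J=\sum_{r\in J}Q_r$. We say that $g$ is *supported on* $J$ if $g_r=0$ for $r\notin J$.

## 3 Identification of the contextual effects

### 3.1 Intuition behind the count

In JKST, increasing $w_1$ by $t$ adds $tx_b$ to the white rate and $-tx_w$ to the black rate. These changes cancel in the accounting identity. More generally, for any antisymmetric matrix $\Omega$ the functions
$$g_r=\sum_s\Omega_{rs}x_s\tag{1}$$
satisfy $\sum_r x_rg_r=0$. Antisymmetric matrices on $J\times J$ have $\binom{|J|}2$ free entries, and invariance imposes $c(J)$ linear equations on them. Call $J$ *deficient* if
$$c(J)<\binom{|J|}2.$$
A deficient set therefore supports a nonzero linear hidden effect, whatever the subspaces are. In particular, fewer than $R(R-1)/2$ restrictions never identify the model. We now prove a converse that covers all measurable effects.

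### 3.2 Theory

We say that $Q_1,\dots,Q_R$ admit an *inversion formula* if there are differential operators $L_r$ with polynomial coefficients such that
$$m_r=L_r\Big(\sum_s x_sm_s\Big)\tag{2}$$
for every tuple $m$ with the required invariances. Derivatives are taken in the sense of distributions, so the links need not be continuous. Since (2) is local, it gives identification for every $U$, however small.

Describe $Q_r$ by a basis $q_{r1},\dots,q_{rc_r}$, and let $\mathbf q$ collect all these vectors.

**Theorem 1.** *Fix $R$, $d$ and integers $1\le c_r\le n$. There is a nonzero polynomial $\Delta$ such that the following hold, for every $U$, whenever $\Delta(\mathbf q)\ne0$.*

*(a) If no set is deficient, there is an inversion formula, so the model is identified. Each $L_r$ is a linear combination of finitely many fixed operators, with coefficients that are polynomials in $\mathbf q$ divided by $\Delta(\mathbf q)$.*

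*(b) If deficient sets exist and all have $c(J)\ge n$, the hidden effects form a finite-dimensional space of polynomial tuples. This space contains a nonzero effect of the form (1).*

*(c) If some deficient set has $c(J)<n$, the space of hidden effects is infinite dimensional.*

*In cases (b) and (c), fix the law of $(V,N)$ and a group $r$ in an inclusion-minimal deficient set. For $\mathbf q$ outside a further algebraic hypersurface, some hidden effect of the form (1) changes $B_r^\infty$.*

The condition $c_r\ge1$ is needed. If $c_r=0$ and $x_r$ is bounded away from zero on $U$, then $g_s=1$, $g_r=-x_s/x_r$ is hidden, for any $s\neq r$.

The proof, in Appendix A, has two ingredients. The first reduces arbitrary functions to polynomials and needs no genericity. Let $x_J:H\to\mathbb R^J$ record the share coordinates of the groups in $J$. The *spanning condition* is
$$x_J(Q_J)=x_J(H)\quad\text{for every nonempty }J.\tag{3}$$
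In words, the directions excluded by a set of groups suffice to move those groups' own shares freely.

**Proposition 1.** *Under (3), the following are equivalent for any $U$: (i) there is no nonzero polynomial hidden effect; (ii) there is no nonzero hidden effect; (iii) there is an inversion formula.*

This is also proved in Appendix A. The second ingredient rules out polynomials.

**Lemma 1.** *Suppose that $e_s-e_r\in Q_r\cup Q_s$ for all distinct $r,s\in J$. Then every polynomial hidden effect supported on $J$ is zero.*

Proof: The identity $\sum_{r\in J}x_rg_r=0$ holds on all of $\mathbb A$. We show that $g_r(v)=0$ whenever $v$ has nonnegative shares and $x_r>0$, by induction on the number of positive shares.

Let $F=\{r\in J:x_r>0\}$. Suppose that $r\in F$ and $e_s-e_r\in Q_r$ for some other $s\in F$. Moving the whole share of $s$ to $r$ leaves $g_r$ unchanged and removes a positive share, so $g_r(v)=0$. By hypothesis, this argument covers all but at most one member of $F$. The identity then gives $g_r(v)=0$ for that member too, which also starts the induction. Each $g_r$ thus vanishes on an open set. Q.E.D.

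Together the two ingredients settle a class of models that is easy to interpret. Draw an arrow $r\to s$ if the expected rate of group $r$ is assumed not to change when members of $s$ are replaced by members of $r$. Set
$$Q_r=\operatorname{span}\{e_s-e_r:r\to s\}.$$
Then $m_r$ is an arbitrary function of $Z$ and of the shares of those other groups to which $r$ sends no arrow. Ignorability is the graph with all $R(R-1)$ arrows.

**Theorem 2.** *This model is identified for every $U$ if and only if every pair of groups is joined by at least one arrow and the directed graph is strongly connected. In that case there is an inversion formula.*

Proof: Suppose that both conditions hold. Let $J$ be a proper subset and $r\in J$. Follow a directed path from $r$ to its first vertex $s$ outside $J$. Summing along the path gives $e_s-e_r\in Q_J$, so $x_J(Q_J)=\mathbb R^J$. If $J$ contains all groups, the same argument puts every transfer in $Q_J$. Hence (3) holds, and Lemma 1 and Proposition 1 give the formula.

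If $r$ and $s$ are not joined, then $g_r=x_s$, $g_s=-x_r$ is hidden. If the graph is not strongly connected, some nonempty proper set $J$ has no outgoing arrow. Then
$$g_r=\frac1{\sum_{s\in J}x_s}-1\quad(r\in J),\qquad g_r=-1\quad(r\notin J)\tag{4}$$
is hidden for any $U$ on which the denominator is bounded away from zero, after truncating $g$ at a level that is not reached on $U$. Q.E.D.

For $R\ge3$, take a directed cycle through all groups and orient the other pairs arbitrarily. This identifies the model with exactly half of the ignorability restrictions.

**Remark 1 (Sharp bounds).** In an $R\times C$ table, let $\mathcal T$ be the polytope of row-stochastic matrices that fit a precinct's margins. A matrix $f$ of functions with the required invariances is a possible value of $m$ if and only if, for every matrix $A$,
$$\langle A,f(V)\rangle\le E\Big\{\max_{\beta\in\mathcal T}\langle A,\beta\rangle\,\Big|\,V,N\Big\}\quad\text{a.s.}$$
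This is the usual support function criterion (Beresteanu, Molchanov and Molinari 2011). Necessity is clear. For sufficiency, the conditional means of measurable selections of $\mathcal T$ form a weakly compact convex set in $L^2$. A point outside it is strictly separated by a simple function $A(V,N)$, and so violates an inequality.

In case (b), $f-m$ has finitely many free coefficients. The sharp bounds on $B_r^\infty$ are then linear programs in finitely many unknowns, as in JKST's interval regression, although no parametric form has been assumed.

## 4 Applying the inversion formula when the directions are unknown

A researcher may accept that each group responds to one summary of the precinct without knowing which summary. For linear links this restricts nothing, since every linear function has a single index. For other links it can be enough.

**Definition 2.** A link $\phi$ is *degenerate* if $P(\partial)(\ell\phi)=0$ on the range of its indices over $U$, for some nonzero homogeneous polynomial $P$ and some nonzero affine function $\ell$.

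A link of one index is degenerate exactly when it is a.e. a polynomial divided by an affine function. Logistic and probit links are nondegenerate, as is a step inside the range. In any positive dimension, $e^{-|u|^2}$ is nondegenerate, as one sees from the leading term of the polynomial produced by differentiation.

**Theorem 3.** *Suppose that $Q_1,\dots,Q_R$ admit an inversion formula, that $Q_s\not\subset Q_r$ for $s\ne r$, and that every true link is nondegenerate. Let each $\tilde m_r$ be a locally bounded Borel function invariant under some subspace $\tilde Q_r$ of dimension $c_r$. If $\sum_rx_r\tilde m_r=\mu$ a.e. on $U$, then $\tilde Q_r=Q_r$ and $\tilde m_r=m_r$ a.e. on $U$, for every $r$.*

The conditions on the subspaces hold generically if no set is deficient and $1\le c_r\le n-1$. Nothing generic is required of the competing model. The proof uses the device of annihilating ridge functions by directional derivatives, as in Diaconis and Shahshahani (1984).

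Proof: Each $Q_r$ contains a vector $q$ with $x_r(q)\ne0$. Otherwise (4), with $J=\{r\}$, would contradict the inversion formula.

Regard a constant-coefficient operator as a polynomial on the dual space of $H$, with $\partial_q$ taking the value $\xi(q)$ at $\xi$. Let $W_r$ be the annihilator of $Q_r$. Fix $r$. For a distribution $u$ on $U$, write $u\equiv0$ if $Pu=0$ for some homogeneous $P$ that does not vanish identically on $W_r$. This property is preserved by sums and derivatives. It is preserved by multiplication by an affine function $\ell$, because $[P,\ell]$ has constant coefficients and
$$P^{j+1}(\ell u)=\ell P^{j+1}u+(j+1)[P,\ell]P^ju.\tag{5}$$
Any function invariant along a vector outside $Q_r$ is $\equiv0$. Hence
$$\mu\equiv x_rm_r.\tag{6}$$
Moreover,
$$\ell m_r\not\equiv0\quad\text{for every nonzero affine }\ell.\tag{7}$$
Indeed, if $\ell$ is not $Q_r$-invariant, differentiation along $Q_r$ replaces it by a nonzero constant. If $\ell$ is $Q_r$-invariant, then $P$ acts on $\ell m_r$ through its restriction to $W_r$, and $\ell m_r\equiv0$ would make $\phi_r$ degenerate.

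By (6) and (7), $\mu\not\equiv0$. So there is a group $\sigma(r)$ with $\tilde Q_{\sigma(r)}\subset Q_r$. We claim that, for every $j$, $\sigma$ permutes the groups with $c_r\le j$ and $\tilde Q_{\sigma(r)}=Q_r$ for these groups. Assume this for $j-1$ and let $c_r=j$. If $c_{\sigma(r)}<j$, then $\tilde Q_{\sigma(r)}$ equals some $Q_t$ with $t\ne r$, and $Q_t\subset Q_r$ is excluded. Thus $c_{\sigma(r)}=j$ and $\tilde Q_{\sigma(r)}=Q_r$. The $Q_r$ are distinct, so the claim follows.

Put $s=\sigma(r)$. We now have $x_rm_r\equiv x_s\tilde m_s$. Differentiating along $q\in Q_r$ with $x_r(q)\neq0$ gives $x_r(q)m_r\equiv x_s(q)\tilde m_s$. Eliminating $\tilde m_s$,
$$\{x_s(q)\,x_r-x_r(q)\,x_s\}\,m_r\equiv0.$$
If $s\ne r$, this contradicts (7). Hence $\tilde Q_r=Q_r$ for all $r$, and (2) gives $\tilde m=m$. Q.E.D.

## 5 Conservative confidence intervals for $B_r$

Fix $K\ge1$ and an integer $\kappa>\max_sk_s/2$. Let $\mathcal F$ be the class of models $f=(f_1,\dots,f_R)$ of the following form. Each $f_s$ is a link $\mathbb R^{k_s}\to[0,1]$ applied to $k_s$ orthonormal linear indices, centered at a fixed point of $\mathbb A$. All derivatives of the link of order less than $\kappa$ are bounded by $K$ and are $K$-Lipschitz. For single indices, a Lipschitz link suffices. If the subspaces are known, restrict $\mathcal F$ accordingly. Write $\mu_f=\sum_sx_sf_s$.

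The first $p_1=\lfloor p/2\rfloor$ precincts are used to discard models that fit badly. For $\alpha\in(0,1)$, define
$$\rho(f)^2=\frac1{p_1^2}\sum_{i,j\le p_1}\{T_i-\mu_f(V_i)\}\{T_j-\mu_f(V_j)\}e^{-|V_i-V_j|},$$
$$\hat{\mathcal F}=\Big\{f\in\mathcal F:\rho(f)\le\inf_{\mathcal F}\rho+\sqrt{3/(4\alpha p_1)}\Big\}.$$
Let $a_i=N_iX_{ir}/\sum_jN_jX_{jr}$. For weights $w=(w_i)_{i>p_1}$, put
$$\Lambda(w)=\sup_{f\in\hat{\mathcal F}}\Big|\sum_{i>p_1}w_i\mu_f(V_i)-\sum_{i\le p}a_if_r(V_i)\Big|+\sqrt{\tfrac12\log\tfrac6\alpha}\,\big(\|w\|_2+\|a\|_2\big).$$
This function is convex and coercive. Let $\hat w$ be its minimizer of least norm, and set
$$CI=\Big[\sum_{i>p_1}\hat w_iT_i-\Lambda(\hat w),\ \sum_{i>p_1}\hat w_iT_i+\Lambda(\hat w)\Big]\cap DD,$$
where $DD$ is the DD bound for $B_r$. Choosing weights by worst-case bias follows Donoho (1994), Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). The construction uses neither $\pi$ nor $L_r$.

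**Assumption 2.** The functions $\pi$ and $\nu(v)=E(N\mid V=v)\pi(v)$ are infinitely differentiable on $\mathbb A$, and $\int_U(\partial^\gamma\nu)^2/\pi<\infty$ for every multi-index $\gamma$.

For example, this holds when $d=0$, the shares are logistic-normal, and $N$ is independent of them.

**Theorem 4.** *Under Assumption 1 with $m\in\mathcal F$, we have $\Pr(B_r\in CI)\ge1-\alpha$ for every $p\ge2$. If Assumption 2 also holds, then $|CI|=O_P(p^{-1/2})$ in each of the following cases:*

*(i) the subspaces are known and admit an inversion formula;*

*(ii) only their dimensions are known, and the true model satisfies the conditions of both Theorem 1(a) and Theorem 3.*

Proof of coverage: We have $E\rho(m)^2\le1/(4p_1)$. By Markov's inequality, $m\in\hat{\mathcal F}$ with probability at least $1-\alpha/3$.

Next consider $\sum_{i>p_1}\hat w_i\{T_i-\mu(V_i)\}$, conditionally on all $(V_i,N_i)$ and on $T_1,\dots,T_{p_1}$. Consider also $\sum_ia_i\{\beta_{ir}-m_r(V_i)\}$, conditionally on all $(V_i,N_i)$. By Hoeffding's inequality, each exceeds its corresponding norm term in $\Lambda(\hat w)$ in absolute value with probability at most $\alpha/3$. Outside these three events, the triangle inequality gives $B_r\in CI$. Q.E.D.

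The length is bounded in Appendix B.

## 6 Analytic examples

**Example 1 (Equal numbers of indices).** Let $d=0$, and let every group respond to $k\le R-2$ generic indices. Put $c=R-1-k$. A set is deficient exactly when it has at least $2c+2$ members. Identification therefore holds if and only if
$$k\le (R-1)/2.$$
The ambiguity is infinite dimensional if and only if $2c(c+1)<R-1$. Thus $(R,k)=(3,1)$ and $(5,2)$ fall in case (a), $(4,2)$ falls in case (b), and $(6,4)$ falls in case (c).

By Theorem 3, for every $R\ge3$, one unknown generic index per group, with an unknown nondegenerate link, gives point identification without covariates.

**Example 2 (Two groups and a covariate).** Let $x$ be the black share, and let
$$m_b=\phi_b(z+b_1x),\qquad m_w=\phi_w(z+w_1x).$$
Put $\partial_b=\partial_x-b_1\partial_z$ and $\partial_w=\partial_x-w_1\partial_z$. Then
$$m_b-m_w=\partial_w\mu-x\Big\{\partial_b\partial_w\mu-\tfrac12\partial_b^2\mu-\tfrac12(1-x)\partial_b^2\partial_w\mu\Big\}.$$
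To check this, write $a=\partial_wm_b$ and $b=\partial_bm_w$, and use
$$\partial_w\mu=m_b-m_w+xa,\quad \partial_b\partial_w\mu=a-b,\quad\partial_b^2\mu=-2b+(1-x)\partial_bb,\quad\partial_b^2\partial_w\mu=-\partial_bb.$$
Together with $\mu=xm_b+(1-x)m_w$, this is an inversion formula. If $b_1\ne w_1$ and the links are nondegenerate, Theorem 3 identifies both slopes and both links. The covariate enters both rates, and neither link is specified.

**Example 3 (Own shares).** Let $R\ge3$, $d=0$ and $m_r=\phi_r(x_r)$. No set is deficient, but (3) fails. For a hidden effect, apply $\partial_{e_r-e_s}\partial_{e_r-e_t}$, with $r,s,t$ distinct, to $\sum_j x_jg_j=0$. This shows that $x_rg_r$ is affine in $x_r$. Hence
$$g_r=\theta_r/x_r-\sum_s\theta_s$$
for constants $\theta_r$. Such a function is bounded on $U$ exactly when $\theta_r=0$ or $\inf_Ux_r>0$. The model is therefore identified if and only if every group's share comes arbitrarily close to zero.

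**Example 4 (A common index).** Suppose that all groups respond to the same nonconstant index $u=\sum_r\theta_rx_r$. Then $g_r=(\theta_r-u)h(u)$ is hidden for every locally bounded Borel $h$. This non-uniqueness is known for varying coefficient models (Fan, Yao and Cai 2003). With two groups and no covariates, there is only one possible index. Constant $h$ then gives JKST's unidentified slope, and $h(u)\propto1+u$ gives the undetectable violation in their Example 6.

## 7 Scope and limitations

The exclusion restrictions are substantive assumptions. The data cannot confirm them, since setting every $\beta_{ir}=T_i$ always reproduces the margins. Examples 3 and 4 show that some natural models lie in the exceptional set of Theorem 1, so general position should not be presumed for a particular model. Proposition 1 and Theorem 2 are the tools for specified subspaces.

We have not bounded the order of $L_r$ in general. The rate in Theorem 4 holds at each fixed distribution. Its constant may be large when $U$ is small, when the subspaces are nearly exceptional, or when unknown directions are paired with nearly degenerate links. Coverage is unaffected in these situations. With unknown directions, evaluating $\Lambda$ involves a nonconvex search. We report no empirical evaluation.

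## 8 Discussion

Two groups without covariates leave composition only one dimension, so a group must respond to all of it or to none of it. More groups, or a covariate, create intermediate models. For generic directions with every $c_r\ge1$, Theorem 1 classifies all of them, and the test for identification is whether a linear effect of JKST's kind survives.

It remains to find the exact dimension of the ambiguity in case (b), to obtain inversion formulas of least order, and to determine the efficiency bound for $B_r^\infty$. It would also be useful to learn, from data with known ground truth, how far different groups' indices differ in practice.

## Appendix A: Proofs of Proposition 1 and Theorem 1

We use the language of modules over the Weyl algebra. The projector in Lemma 2 is the one behind Kashiwara's lemma (see Coutinho 1995), but the only result we need to quote for it is Hilbert's Nullstellensatz. Differential inverses of generic systems also appear in Gromov (1986, Section 2.3.8). There the coefficients are generic functions, whereas ours are affine or constant.

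### A.1 Reduction to polynomials

Let $D$ be the ring of differential operators on $\mathbb A$ with complex polynomial coefficients. Let $S$ be its subring of constant-coefficient operators, viewed as polynomials on the complexified dual of $H$.

Let $\epsilon_1,\dots,\epsilon_R$ be the standard basis of $D^R$. Let $M$ be the quotient of $D^R$ by the left submodule generated by $\sum_sx_s\epsilon_s$ and all $\partial_{q_{sj}}\epsilon_s$. Write $u_r$ for the class of $\epsilon_r$. Define the ideal
$$I=\{P\in S:Pu_r=0\text{ for all }r\},$$
and let $\mathcal Z$ be its set of complex zeros. Membership $P\in I$ means that, for each $r$, there are $L_r,A_{rsj}\in D$ with
$$P\epsilon_r=L_r\sum_sx_s\epsilon_s+\sum_{s,j}A_{rsj}\partial_{q_{sj}}\epsilon_s.\tag{8}$$
Applying (8) to any tuple $m$ with the required invariances gives $Pm_r=L_r(\sum_sx_sm_s)$.

For a complex covector $\xi$, put $J(\xi)=\{r:\xi\text{ vanishes on }Q_r\}$.

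**Lemma 2.** *Assume (3). Let $\xi\in\mathcal Z$ be such that $J=J(\xi)$ is inclusion-minimal among the sets $J(\xi')$, $\xi'\in\mathcal Z$. Then there is a nonzero polynomial hidden effect supported on $J$.*

Proof: *Step 1: remove the groups outside $J$.* For each $s\notin J$, choose $q_s\in Q_s$ with $\xi(q_s)\ne0$. Put $\Theta=\prod_{s\notin J}\partial_{q_s}$, with the empty product equal to 1. By (5), the elements of $M$ killed by a power of $\Theta$ form a submodule. Let $\bar M$ be the quotient.

In $\bar M$ we have $u_s=0$ for $s\notin J$. Some $u_r$ is nonzero in $\bar M$, since otherwise a power of $\Theta$ would lie in $I$, although $\Theta(\xi)\ne0$. Thus $J$ is nonempty, and $\sum_{r\in J}x_ru_r=0$ in $\bar M$.

*Step 2: derivatives along $Q_J$ are locally nilpotent.* If $\xi'\in\mathcal Z$ and $\Theta(\xi')\ne0$, then $J(\xi')\subset J$. By minimality $J(\xi')=J$, so $\xi'$ vanishes on $Q_J$. Hence, for $q\in Q_J$, the polynomial $\Theta\partial_q$ vanishes on $\mathcal Z$. By the Nullstellensatz, a power of it lies in $I$. So a power of $\partial_q$ kills every $u_r$ in $\bar M$. By (5), each element of $\bar M$ is killed by some power of $\partial_q$.

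*Step 3: choose coordinates.* By (3), $H=Q_J+\ker x_J$. Choose a complement of $Q_J$ inside $\ker x_J$. Take affine coordinates $(y,t)$ on $\mathbb A$, with $y$ along $Q_J$ and $t$ along this complement. For $r\in J$, the function $x_r$ is affine in $y$ alone.

*Step 4: construct the polynomials.* For $u\in\bar M$, the sum
$$\Pi u=\sum_\gamma\frac{(-y)^\gamma}{\gamma!}\,\partial_y^\gamma u$$
is finite by Step 2. Let $1_j$ be the $j$th unit multi-index. The rule
$$\partial_y^\gamma y_j=y_j\partial_y^\gamma+\gamma_j\partial_y^{\gamma-1_j}\tag{9}$$
gives $\Pi(y_ju)=y_j\Pi u-y_j\Pi u=0$.

Among the nonzero elements $\partial_y^\gamma u_r$ of $\bar M$, choose one with maximal $|\gamma|$ and call it $u^*$. Then $\Pi u^*=u^*$. Choose a linear functional $\lambda_0$ on $\bar M$ with $\lambda_0(u^*)=1$, and put $\lambda=\lambda_0\Pi$. Thus $\lambda(u^*)=1$ and $\lambda(y_ju)=0$ for all $u$. Define the polynomial
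$$\Phi(u)=\sum_\gamma\lambda(\partial_y^\gamma u)\,\frac{y^\gamma}{\gamma!}.$$
Clearly $\Phi(\partial_{y_j}u)=\partial_{y_j}\Phi(u)$. By (9), also $\Phi(y_ju)=y_j\Phi(u)$.

Set $g_r=\Phi(u_r)$. Then $g_r=0$ for $r\notin J$. For $r\in J$ and $q\in Q_r$, we have $\partial_qg_r=\Phi(\partial_qu_r)=0$. By Step 3,
$$\sum_{r\in J}x_rg_r=\Phi\Big(\sum_{r\in J}x_ru_r\Big)=0.$$
Finally, $g\ne0$ because $\lambda(u^*)=1$. Its real or imaginary part is the required effect. Q.E.D.

**Proof of Proposition 1.** The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate. Under (i), Lemma 2 shows that $\mathcal Z$ is empty. By the Nullstellensatz, $1\in I$. The real part of (8) with $P=1$ gives (2). Q.E.D.

### A.2 Proof of Theorem 1

*A generic point.* Choose a real $\mathbf q^*$ whose coordinates, in a rational basis of $H$, are algebraically independent over $\mathbb Q$. Every matrix with entries in $\mathbb Q[\mathbf q]$ attains its maximal rank at $\mathbf q^*$. In particular, at $\mathbf q^*$,
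$$\dim Q_J=\min\{c(J),n\}.\tag{10}$$
Condition (3) also holds at $\mathbf q^*$. It is a condition of maximal rank, and the proof of Theorem 2 verifies it when $q_{r1}=e_{r+1}-e_r$, with indices modulo $R$.

Suppose that $J$ contains no deficient set. Match each pair $\{r,s\}\subset J$ to a different one of the vectors $q_{tj}$, with $t\in\{r,s\}$. Hall's marriage theorem allows this: a family of pairs with union $J'$ has at most $\binom{|J'|}2\le c(J')$ members, and $c(J')$ vectors are available to it. If $\{r,s\}$ is matched to $q_{rj}$, set $q_{rj}=e_s-e_r$. Set the unmatched vectors to zero. At this value of $\mathbf q$, Lemma 1 excludes nonzero polynomial hidden effects supported on $J$.

For each bound on the degree, these effects form the kernel of a matrix with entries in $\mathbb Q[\mathbf q]$. The kernel is therefore zero at $\mathbf q^*$ as well. We have proved:

$(*)$ At $\mathbf q^*$, any set that supports a nonzero polynomial hidden effect contains a deficient set.

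*Cases (a) and (b) at $\mathbf q^*$.* In case (a), Lemma 2 and $(*)$ give $\mathcal Z=\emptyset$. So (8) holds with $P=1$.

In case (b), suppose that $\mathcal Z$ has a nonzero point. Choose such a point $\xi$ with $J=J(\xi)$ minimal. Since $J(0)$ contains all groups, $J$ is minimal over all of $\mathcal Z$. As $\xi\ne0$ vanishes on $Q_J$, (10) gives $c(J)<n$. By Lemma 2 and $(*)$, $J$ contains a deficient set $J'$. Then $c(J')<n$, a contradiction. Hence $\mathcal Z\subset\{0\}$. By the Nullstellensatz, there is an integer $b$ such that (8) holds for every $P=\partial^\gamma$ with $|\gamma|=b$.

*Passing to other values of $\mathbf q$.* In either case we have finitely many identities (8). Bound the orders and polynomial degrees of the operators $L_r$ and $A_{rsj}$ that occur. The identities become a finite linear system for their scalar coefficients, with entries in $\mathbb Q[\mathbf q^*]$. It is solvable over $\mathbb C$, hence over the field $\mathbb Q(\mathbf q^*)\cong\mathbb Q(\mathbf q)$.

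Let $\Delta$ be a common denominator of a solution. The identities then hold wherever $\Delta(\mathbf q)\ne0$. This proves (a). In case (b), all derivatives of order $b$ of any hidden effect vanish on the connected set $U$, so the effect is polynomial of degree less than $b$. Section 3.1 supplies a nonzero effect of the form (1).

*Case (c).* Let $g\ne0$ be a hidden effect of the form (1), supported on a deficient set $J$ with $c(J)<n$. There is a nonconstant affine function $\ell$ invariant under $Q_J$. The tuples $\ell^jg$, $j=0,1,\dots$, are linearly independent hidden effects.

*The district level parameter.* Let $J$ be a minimal deficient set, and let $r,s_0$ be distinct members of $J$. Give group $r$ auxiliary vectors until the groups in $J$ have $\binom{|J|}2-1$ vectors in total. Consider the following linear forms in an antisymmetric matrix $\Omega$ on $J\times J$:
$$\sum_s\Omega_{ts}\,x_s(q_{tj})\quad(t\in J,\text{ all }j),\qquad\sum_s\Omega_{rs}E(NX_rX_s).$$
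They form a square system. No proper subset of $J$ is deficient, so Hall's theorem matches the pairs other than $\{r,s_0\}$ bijectively to the vectors. Specialize the vectors as before. The first forms become the entries $\Omega_{ts}$ of the matched pairs. The last form involves $\Omega_{rs_0}$ with coefficient $E(NX_rX_{s_0})>0$.

The determinant is therefore a nonzero polynomial. Fix the auxiliary vectors at their specialized values. For $\mathbf q$ outside a hypersurface, we can then make the first forms zero and the last form one. The resulting effect (1) is hidden and changes $B_r^\infty$. Q.E.D.

## Appendix B: The length of the interval in Theorem 4

Regard each $f\in\mathcal F$ as a parameter that includes its indices, and let $\tilde Q_s$ be its excluded subspaces. Let $\delta(f)$ be the largest, over $s$, of the operator-norm distances between the orthogonal projections onto $\tilde Q_s$ and $Q_s$. In case (i), $\delta(f)=0$.

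**Lemma 3.** *Under the conditions of Theorem 3, there are finitely many $\psi_j\in C_c^\infty(U)$ and a constant $C_0$ such that*
$$\delta(f)\le C_0\max_j\Big|\int\psi_j(\mu-\mu_f)\Big|\quad\text{for all }f\in\mathcal F.$$

Proof: Fix a group $r$, and use the relation $\equiv$ of Section 4. Let $P$ be a real homogeneous constant-coefficient operator of degree $2R$ with $P\mu=0$ on $U$. By (6),
$$x_rPm_r+[P,x_r]m_r\equiv0.$$
Differentiating along $q\in Q_r$ with $x_r(q)\ne0$ gives $Pm_r\equiv0$, and so $[P,x_r]m_r\equiv0$. Since $m_r\not\equiv0$, the polynomial $[P,x_r]$ vanishes on $W_r$.

The operators of degree $2R$ form a finite-dimensional space. For $\xi\in W_r$, we have shown that the linear form $P\mapsto[P,x_r](\xi)$ vanishes on the common kernel of the forms $P\mapsto\int\mu P\psi$, $\psi\in C_c^\infty(U)$. Hence there is $\psi_\xi\in C_c^\infty(U)$ with
$$[P,x_r](\xi)=\int\mu\,P\psi_\xi\quad\text{for all homogeneous }P\text{ of degree }2R.\tag{11}$$

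Let $\xi$ run over a basis of $W_r$ whose members lie in no other $W_s$. Such a basis exists because the subspaces are not nested. For $s\ne r$, fix $q_s\in Q_s$ with $\xi(q_s)\ne0$. Let $q_r$ run over a basis of $Q_r$ whose members satisfy $x_r(q_r)\ne0$.

Let $\tilde q_s$ be the projection of $q_s$ onto $\tilde Q_s$, and take $P=\prod_s\partial_{\tilde q_s}^2$. Then $P\mu_f=0$. Since $\xi(\tilde q_r)=O(\delta(f))$, the product rule gives
$$[P,x_r](\xi)=\xi(\tilde q_r)\Big\{2x_r(q_r)\prod_{s\ne r}\xi(q_s)^2+O(\delta(f))\Big\}.$$
For small $\delta(f)$ the factor in braces is bounded away from zero. By (11), $|\xi(\tilde q_r)|$ is then at most a constant times
$$\max_{|\gamma|=2R}\Big|\int(\mu-\mu_f)\,\partial^\gamma\psi_\xi\Big|.$$
The vectors $\tilde q_r$ form a uniformly well-conditioned basis of $\tilde Q_r$, and the numbers $\xi(\tilde q_r)$ control their distances from $Q_r$. Doing this for every $r$ proves the bound when $\delta(f)<\delta_0$, for some $\delta_0>0$.

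By the Arzelà–Ascoli theorem, the set $\{f:\delta(f)\ge\delta_0\}$ is compact under convergence of the indices and locally uniform convergence of the links. By Theorem 3, $\mu_f\ne\mu$ on $U$ for each of its members. Finitely many test functions therefore separate all these $\mu_f$ from $\mu$ by a positive margin. Since $\delta\le1$, the bound follows. Q.E.D.

**Proof of the length bound.** We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, a Hölder ball of order $\kappa$ on a bounded convex subset of $\mathbb R^k$ has sup-norm entropy $O(\varepsilon^{-k/\kappa})$. By their Theorem 2.5.6, a class with a finite $L^2$ bracketing integral is Donsker.

The indices add only $O(\log(1/\varepsilon))$ to the entropy, and $k_s<2\kappa$. So for any fixed square-integrable $h(V,N)$ and any $s$,
$$\sup_{f\in\mathcal F}\Big|\frac1p\sum_ih(V_i,N_i)f_s(V_i)-E\{h(V,N)f_s(V)\}\Big|=O_P(p^{-1/2}).\tag{12}$$
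The same holds on either half of the sample.

*The retained directions are accurate.* By construction, $\sup_{\hat{\mathcal F}}\rho=O_P(p^{-1/2})$. The Fourier transform of $e^{-|v|}$ is proportional to $(1+|\xi|^2)^{-(n+1)/2}$, so the reproducing kernel Hilbert space of this kernel contains $\psi/\pi$ for every $\psi\in C_c^\infty(U)$. By the Cauchy–Schwarz inequality in that space,
$$\Big|\frac1{p_1}\sum_{i\le p_1}\frac{\psi(V_i)}{\pi(V_i)}\{T_i-\mu_f(V_i)\}\Big|\le C_\psi\,\rho(f).$$
With (12), this gives $\sup_{\hat{\mathcal F}}|\int\psi(\mu-\mu_f)|=O_P(p^{-1/2})$. In case (ii), Lemma 3 now yields
$$\sup_{f\in\hat{\mathcal F}}\delta(f)=O_P(p^{-1/2}).\tag{13}$$

*Good weights exist.* We integrate the inversion formula by parts, as in average derivative estimation (Härdle and Stoker 1989). On $U$, put
$$h_{\mathbf q}=L_r^*(x_r\nu)/\pi,$$
where $L_r^*$ is the formal adjoint. By Assumption 2, $h_{\mathbf q}\in L^2(\pi)$. The function $x_r\nu$ is smooth with compact support, and its derivatives vanish a.e. on its zero set. Pairing (2) with it gives
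$$E\{NX_rf_r(V)\}=E\{h_{\mathbf q}(V)\mu_f(V)\}\tag{14}$$
for every $f$ whose excluded subspaces have the bases $\mathbf q$.

In case (ii), project the true bases onto the subspaces of $f$ to obtain $\tilde{\mathbf q}$. For small $\delta(f)$ these are bases, and $\Delta(\tilde{\mathbf q})\ne0$. Theorem 1(a) gives $E|h_{\tilde{\mathbf q}}-h_{\mathbf q}|=O(\delta(f))$. By (13), equation (14) with the true $\mathbf q$ therefore holds up to $O_P(p^{-1/2})$, uniformly on $\hat{\mathcal F}$. In case (i) it holds exactly.

Let $\bar s=p^{-1}\sum_jN_jX_{jr}$, which converges to $E(NX_r)>0$. Take
$$w_i=\frac{h_{\mathbf q}(V_i)}{(p-p_1)\,\bar s}.$$
Both $\|w\|_2$ and $\|a\|_2$ are $O_P(p^{-1/2})$. By (12) and (14), so is the supremum in $\Lambda(w)$. Therefore
$$|CI|\le2\Lambda(\hat w)\le2\Lambda(w)=O_P(p^{-1/2}).$$
Q.E.D.
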